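# A Bandwidth Threshold for Graph Unlearning under Adaptive Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

PROJECTOR (Cong and Mahdavi, 2023) unlearns nodes from a linear-GNN without reading any edge. It comes with an adaptive diffusion convolution that is presented as favorable to unlearning, but its distance to retraining was analyzed only for a fixed propagation matrix. We determine how far such a guarantee can extend to adaptive diffusion, with fixed bandwidths and depth-normalized representations. The answer depends on $\rho$, the radius of the inputs in units of the kernel bandwidth.

If $\rho^2>1/2$, there are graphs with $n$ training nodes on which, at depth $\Theta(\log n)$, one random deletion leaves PROJECTOR at constant expected distance from retraining. The same holds for every method that stores $o(n)$ bits and sees all features, all labels and a bounded-radius neighborhood of the deleted node. If $\rho^2<1/2$ and the diffusion step size is at most $3/4$, then on every graph the expected error of PROJECTOR after $m$ random deletions at depth $L$ is $O((Lm/n)^{1/q})$, where $q$ depends only on $\rho$. The threshold for $\rho^2$ is therefore exactly $1/2$ for these step sizes. For step sizes in $(3/4,1]$ we place it between $1/150$ and $1/2$.

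## 1 Introduction

When a user withdraws from a social or citation network, a graph neural network (GNN) trained on that network should be updated to agree with a model trained without the user. Retraining achieves this but processes the whole graph again. Cheaper updates must cope with *node dependency*: the deleted node has contributed to the representations of many others.

PROJECTOR (Cong and Mahdavi, 2023) is among the cheapest updates. It projects the trained weights onto the span of the surviving features and ignores the edges. Theorem 1 of that paper bounds the distance to retraining after random deletions, in terms of an assumed bound on the change of the propagation matrix. The paper then introduces *adaptive diffusion*, in which each node averages its neighbors with Gaussian weights computed from the current features and labels. This variant gives better accuracy in its experiments, but its sensitivity to deletions is not analyzed. We ask three questions about it.

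***Q1. Does adaptive diffusion inherit the stability of linear diffusion?*** Every layer is still an average over neighbors, so one might expect it to. Under plain neighbor averaging, deleting $m$ of $n$ training nodes at random changes a representation by $O(Lm/n)$ in expectation, since an $L$-step random walk rarely meets a deleted node. Adaptive weights can amplify a perturbation instead. Let $\sigma_h,\sigma_z$ be the kernel parameters for features and labels, let $B_x$ bound the feature norms, and put
$$\rho^2=\sigma_h^2B_x^2+\sigma_z^2 .$$
For every $\rho^2>1/2$, we construct graphs on which one random deletion moves the retrained weights by a constant at depth $O(\log n)$, while PROJECTOR leaves the weights unchanged.

***Q2. Can more pre-computation repair this?*** On our graphs, it takes a linear number of bits. We give the method the exact trained weights, all features and labels, and any fixed number of hops around the deleted node. It still needs $\Omega(n)$ stored bits to get below a constant error.

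***Q3. Is the constant $1/2$ an artifact of the construction?*** It is not, provided the diffusion step size $\gamma$ is at most $3/4$. For $\rho^2<1/2$ we measure perturbations in a hyperbolic metric, and show that a suitable power of their size is dominated by an ordinary linear diffusion. This holds on every graph, in every dimension and at every depth.

**Contributions.** In the model of Section 3.1, we prove the following.

- For $\rho^2>1/2$ and every $\gamma\in(0,1]$, an $\Omega(n)$ memory lower bound for unlearning one random node with bounded-radius access to the graph (Theorem 1). It applies from depth $\Theta(\log n)$, and this order of depth is optimal (Proposition 1).
- For $\rho^2<1/2$ and $\gamma\le3/4$, an error bound $O((Lm/n)^{1/q})$ for PROJECTOR on all graphs. For $\rho^2\le1/150$, the bound holds with $q=2$ and every $\gamma\in(0,1]$ (Theorem 2).
- A comparison inequality between adaptive and linear diffusion, valid for all $\rho^2<1/2$ when $\gamma\le 3/4$ (Proposition 2).

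## 2 Related work and backgrounds

**Graph unlearning.** Chien et al. (2022) extend the certified removal of Guo et al. (2020) to linear-GNNs, with error bounds polynomial in the depth. Yi and Wei (2024) allow approximate propagation, and Gaur and Sharma (2026) study exact unlearning for closed-form models. The bounds for linear-GNNs use a propagation matrix that does not depend on the features. Theorem 1 shows that this independence cannot simply be dropped, even when every propagation matrix is stochastic.

**Memory required for unlearning.** Ghazi et al. (2023) and Cherapanamjeri et al. (2025) study the space complexity of unlearning for hypothesis classes. Radić et al. (2026) bound memorization from below by the information in the retraining targets. The last step of our lower bound is an encoding argument of this familiar kind. Our work lies in showing that single deletions produce well-separated targets, although the loss is smooth and strongly convex and each layer only averages.

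**Stability of attention and mean shift.** Adaptive diffusion is Gaussian blurring mean shift (Cheng, 1995) restricted to a graph. Its weights are those of the $L_2$ attention of Kim et al. (2021). That paper, Vuckovic et al. (2021) and Castin et al. (2024) bound the Lipschitz constant of an attention layer. Composing such constants generally gives bounds exponential in depth, as in our Proposition 1. Bruno et al. (2025) show how small fluctuations grow into clusters in mean-field attention. Pratihar et al. (2025) define a mean shift in hyperbolic space, whereas our dynamics are Euclidean and only the analysis is hyperbolic. We know of no earlier result that locates the stability threshold over all graphs.

**Classical ingredients.** The instability we exploit is that of the Curie–Weiss map $x\mapsto\tanh(ax)$ for $a>1$, which is also the condition for a symmetric mixture of two Gaussians to be bimodal. Seeking a metric that blows up at the boundary and makes a map non-expansive is the idea behind the Schwarz–Pick lemma and Birkhoff's (1957) contraction theorem.

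## 3 Unlearning under adaptive diffusion

Section 3.1 fixes the model. Section 3.2 states the lower bound, and Section 3.3 shows that its range of $\rho$ is optimal for $\gamma\le3/4$, apart from the endpoint.

### 3.1 Backgrounds

Let $\mathcal G(\mathcal V,\mathcal E)$ be a simple undirected graph, and let $\mathcal N_i$ consist of node $i$ and its neighbors. Node $i$ has a feature $\mathbf x_i\in\mathbb R^d$. The training nodes have labels $y_i\in\{\pm1\}$, and we write $n=|\mathcal V_{\rm train}|$.

The state $\mathbf s_i=(\mathbf h_i,z_i)$ starts at $(\mathbf x_i,y_i)$ on labeled nodes and at $(\mathbf x_i,0)$ elsewhere. One layer of adaptive diffusion computes
$$
\mathbf s_i^{(\ell+1)}=(1-\gamma)\mathbf s_i^{(\ell)}+\gamma\sum_{j\in\mathcal N_i}p_{ij}\mathbf s_j^{(\ell)},\qquad
p_{ij}\propto e^{-\sigma_h^2\|\mathbf h_i^{(\ell)}-\mathbf h_j^{(\ell)}\|^2-\sigma_z^2(z_i^{(\ell)}-z_j^{(\ell)})^2},
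\tag{1}
$$
with $\sum_{j\in\mathcal N_i}p_{ij}=1$. The final representation is $\boldsymbol\phi_i=L^{-1/2}(\mathbf s_i^{(1)},\dots,\mathbf s_i^{(L)})$.

This is the model in Section 3.4 of Cong and Mahdavi (2023), with two conventions of ours. We normalize the kernel over $\mathcal N_i$, and we scale the concatenation by $L^{-1/2}$ so that its norm does not grow with depth.

The trained weights $\mathbf w$ minimize
$$
F(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1n\sum_{i\in\mathcal V_{\rm train}}\log\big(1+e^{-y_i\mathbf w^\top\boldsymbol\phi_i}\big).
$$
The request $\mathcal V_{\rm delete}$ is a uniformly random set of $m$ training nodes, with $1\le m<n$. Removing these nodes and their edges, recomputing the representations and averaging over the remaining training nodes gives an objective $F^u$ with minimizer $\mathbf w_u$. PROJECTOR outputs $\mathbf w_p$, obtained by projecting each feature block of $\mathbf w$ onto the span of the features of all surviving nodes, labeled or not.

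**Assumption 1.** All features satisfy $\|\mathbf x_i\|\le B_x$. The parameters $B_x,\lambda>0$, $\sigma_h,\sigma_z\ne0$ and $\gamma\in(0,1]$ are fixed, and retraining uses the same values.

We make this assumption throughout. Constants may depend on these five parameters, but never on the graph or on $d,n,m,L$. We write $R=(B_x^2+1)^{1/2}$, so that $\|\boldsymbol\phi_i\|\le R$.

### 3.2 On the limits of unlearning above the threshold

We first describe the methods to which the lower bound applies.

**Definition 1.** An *$(S,r)$-method* reads the whole dataset before the request and stores $S$ bits. To answer the request, it receives these bits, the exact weights $\mathbf w$, the features and labels of all nodes, the identity of the deleted node, and the subgraph induced by the nodes within distance $r$ of it. The two stages may share randomness and use unlimited computation.

Under either of its two input options, PROJECTOR is a $(0,0)$-method, because its pre-computed matrices are functions of the features.

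**Theorem 1.** *Suppose $\rho^2>1/2$ and $\gamma\in(0,1]$, and fix an integer $r\ge1$. There are constants $c,C>0$, which may also depend on $r$, such that the following holds for infinitely many $n$ and every depth $C\log n\le L\le\sqrt n$. There is a distribution over graphs with $n$ training nodes, at most $2n$ nodes in total and $d=1$, on which every $(S,r)$-method with $S\le cn$ returns weights $\hat{\mathbf w}$ satisfying*
$$\mathbb E\|\hat{\mathbf w}-\mathbf w_u\|\ge c$$
*when one uniformly random training node is deleted.*

The construction places an unlabeled hub between two large cliques of opposite labels. The hub approximately follows $x\mapsto(1-\gamma)x+\gamma\tanh(2\rho^2x)$, and symmetry holds it at the unstable point $0$. A constant fraction of the training nodes sit at the ends of short paths, and a hidden half of these paths is attached to the hub. Deleting the end of an attached path tips the hub, which then drags every attached path along. Deleting the end of a detached path has almost no effect. An accurate method must therefore remember which paths are attached. The proof is in Appendix B.

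In this example each deleted feature is also the feature of a surviving training node. The approximation error $\delta$ of Cong and Mahdavi (2023, Assumption 3) is thus zero, its most favorable value.

For $d=1$ and $L=\Theta(\log n)$, the memory bound is tight up to a factor $O(\log n)$: storing all $n$ retrained models to any fixed accuracy takes $O(nL)$ bits. The logarithmic depth is also necessary, by the following bound from Appendix A.

**Proposition 1.** *For every $\rho$ and $\gamma\in(0,1]$, there are constants $C,\Lambda$ such that $\mathbb E\|\mathbf w_p-\mathbf w_u\|\le C\Lambda^Lm/n$ on every graph.*

### 3.3 On the effectiveness of PROJECTOR below the threshold

A single hub is a simple source of instability. A more elaborate graph, or a higher feature dimension, might conceivably amplify perturbations at a smaller $\rho$. The next theorem rules this out for $\gamma\le3/4$.

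**Theorem 2.** *On every graph, and for all $d$, $L$ and $m$,*
$$\mathbb E\|\mathbf w_p-\mathbf w_u\|\le C\,(Lm/n)^{1/q}$$
*in each of the following cases.*

*(a) $\rho^2<1/2$ and $\gamma\le3/4$. Here $q$ depends only on $\rho$, and $2\le q\le C_0(1-2\rho^2)^{-3}$ for an absolute constant $C_0$.*

*(b) $\rho^2\le1/150$ and $\gamma\in(0,1]$. Here $q=2$.*

Thus PROJECTOR reaches any fixed accuracy once $Lm$ is a small enough constant fraction of $n$, just as under plain averaging. For $\gamma\le3/4$, $m=1$ and the depths of Theorem 1, we obtain a dichotomy. Below $\rho^2=1/2$, the error is $n^{-\Omega(1)}$ with no stored bits. Above it, the worst-case error is constant unless $\Omega(n)$ bits are stored.

Theorem 2 concerns closeness to retraining only. Its proof bounds $\|\mathbf w-\mathbf w_u\|$ and then uses that projection cannot increase this distance. It does not assert that $\mathbf w_p$ is free of information about the deleted nodes.

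The main tool is a deterministic inequality. Suppose $a=\sqrt2\rho<1$, and rescale the states to $\sqrt a\,(\sigma_h\mathbf h,\sigma_zz)/\rho$. They then lie in the ball $\mathcal B=\{\|\mathbf s\|\le\sqrt a\}$, and the kernel becomes $e^{-a\|\mathbf s_i-\mathbf s_j\|^2/2}$. Let $\operatorname{dist}$ be the Poincaré distance, with length element $\|d\mathbf s\|/(1-\|\mathbf s\|^2)$. Write $T_i(\mathbf s)$ for the new state of node $i$ in Eq. 1.

**Proposition 2.** *Let $a<1$ and $\gamma\le3/4$. There is an exponent $q$, depending only on $a$ and with $2\le q=O((1-a)^{-3})$, such that any two assignments $\mathbf s,\tilde{\mathbf s}$ of states in $\mathcal B$ satisfy*
$$
\operatorname{dist}\big(T_i(\mathbf s),T_i(\tilde{\mathbf s})\big)^q\le(1-\gamma)\operatorname{dist}(\mathbf s_i,\tilde{\mathbf s}_i)^q+\frac{\gamma}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\operatorname{dist}(\mathbf s_j,\tilde{\mathbf s}_j)^q .
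$$

A Lipschitz bound in the maximum norm would not suffice for Theorem 2, because a deletion can move its low-degree neighbors by a constant. What matters in Proposition 2 is that the weights on the right sum to one and do not depend on the states, so we can average over the deleted set. Proposition 2 is proved in Appendix C and Theorem 2 in Appendix D.

## 4 Conclusion

For fixed bandwidths and step sizes up to $3/4$, adaptive diffusion is stable under random deletions on every graph when $\rho^2<1/2$. When $\rho^2>1/2$, it can force linear memory on any method with bounded-radius access to the graph. Since the bandwidths are trainable, the condition $\sigma_h^2B_x^2+\sigma_z^2<1/2$ can be imposed during training.

Our lower bound is a worst-case statement about an exactly balanced graph, and we make no claim about benchmark datasets. We leave open the critical case $\rho^2=1/2$, the best exponent $q$, and the effect of re-learning the bandwidths. The exact threshold for $\gamma>3/4$ is also open. This range includes the value $\gamma=1$ used in the experiments of Cong and Mahdavi, where our results give only the interval $[1/150,1/2]$.

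## References

- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
- G. Bruno, F. Pasqualotto and A. Agazzi. Emergence of meta-stable clustering in mean-field transformer models. *ICLR*, 2025.
- V. Castin, P. Ablin and G. Peyré. How smooth is attention? *ICML*, 2024. arXiv:2312.14820.
- Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 1995.
- Y. Cherapanamjeri et al. The space complexity of learning-unlearning algorithms. *COLT*, 2025.
- E. Chien, C. Pan and O. Milenkovic. Certified graph unlearning. arXiv:2206.09140, 2022.
- W. Cong and M. Mahdavi. Efficiently forgetting what you have learned in graph representation learning via projection. *AISTATS*, 2023. arXiv:2302.08990.
- A. Gaur and C. Sharma. Closed-form node classification with exact graph unlearning. arXiv:2605.25662, 2026.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari and C. Zhang. Ticketed learning-unlearning schemes. *COLT*, 2023. arXiv:2306.15744.
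- C. Guo, T. Goldstein, A. Hannun and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.
- H. Kim, G. Papamakarios and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.
- A. Pratihar, A. Seal, S. Das and I. Chattopadhyay. Hyperbolic Gaussian blurring mean shift. arXiv:2512.11448, 2025.
- L. Radić, V. Singhal and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- J. Vuckovic, A. Baratin and R. Tachet des Combes. On the regularity of attention. arXiv:2102.05628, 2021.
- L. Yi and Z. Wei. Scalable and certifiable graph unlearning: overcoming the approximation error barrier. arXiv:2408.09212, 2024.

## Appendix A. Basic estimates and proof of Proposition 1

**Rescaling.** We use two rescalings of the states.

- The *unit scaling* is $(\sigma_h\mathbf h,\sigma_zz)/\rho$, with $a=2\rho^2$.
- The *hyperbolic scaling* is that of Section 3.3, with $a=\sqrt2\rho<1$.

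In both, the states lie in the unit ball and the kernel is $e^{-a\|\mathbf s_i-\mathbf s_j\|^2/2}\in[e^{-4\rho^2},1]$. Hence
$$e^{-4\rho^2}\le|\mathcal N_i|\,p_{ij}\le e^{4\rho^2}.\tag{2}$$
Undoing either rescaling changes Euclidean distances by at most a constant factor.

**Derivative of one layer.** Fix $i$ and write
$$p_j=p_{ij},\quad\boldsymbol\mu=\sum_jp_j\mathbf s_j,\quad\boldsymbol\xi_j=\mathbf s_j-\boldsymbol\mu,\quad\mathbf v_j=\mathbf s_j-\mathbf s_i,\quad\mathbf b=\boldsymbol\mu-\mathbf s_i,\quad V=\sum_jp_j\|\boldsymbol\xi_j\|^2\le1 .$$
Along a smooth path of states, the logarithm of the $j$-th kernel value has derivative $-a\mathbf v_j^\top(\dot{\mathbf s}_j-\dot{\mathbf s}_i)$. Since $\mathbf v_j=\boldsymbol\xi_j+\mathbf b$ and $\sum_jp_j\boldsymbol\xi_j=0$,
$$
\dot{\boldsymbol\mu}=\sum_jp_j\big(\mathbf I-a\boldsymbol\xi_j\mathbf v_j^\top\big)\dot{\mathbf s}_j+a\sum_jp_j\boldsymbol\xi_j\boldsymbol\xi_j^\top\dot{\mathbf s}_i .\tag{3}
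$$

**Effect of deletion in one layer.** Let $\tilde{\mathbf s}^{(\ell)}$ and $\tilde{\boldsymbol\phi}$ denote the states and representations after deletion. We define them at every node through the update $\tilde T_i$ that uses the neighborhood $(\mathcal N_i\setminus\mathcal V_{\rm delete})\cup\{i\}$. Surviving nodes never read deleted ones, so their states are the correct ones.

Put $\chi_i=|\mathcal N_i\cap\mathcal V_{\rm delete}|/|\mathcal N_i|$. Removing points of total weight $\pi$ from a weighted mean in the unit ball moves the mean by at most $2\pi$. By Eq. 2,
$$\|\tilde T_i(\tilde{\mathbf s})-T_i(\tilde{\mathbf s})\|\le2e^{4\rho^2}\chi_i,\qquad\mathbb E\chi_i\le m/n.\tag{4}$$

**From representations to weights.** Let $G(\mathbf Y)=-\mathbf Y/(1+e^{\mathbf w^\top\mathbf Y})$. Optimality of $\mathbf w$ reads
$$\lambda\mathbf w+\frac1n\sum_{i\in\mathcal V_{\rm train}}G(y_i\boldsymbol\phi_i)=0,\tag{5}$$
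so $\|\mathbf w\|\le R/\lambda$. On the ball of radius $R$, the map $G$ is bounded by $R$ and is $\Gamma$-Lipschitz with $\Gamma=1+R^2/(4\lambda)$. Strong convexity and smoothness of $F^u$ give
$$\frac{\|\nabla F^u(\mathbf w)\|}{\lambda+R^2/4}\le\|\mathbf w-\mathbf w_u\|\le\frac{\|\nabla F^u(\mathbf w)\|}{\lambda}.\tag{6}$$

By its own optimality condition, $\mathbf w_u$ is a linear combination of surviving representations. Their feature blocks lie in the span of the surviving features. The projection therefore fixes $\mathbf w_u$, and $\|\mathbf w_p-\mathbf w_u\|\le\|\mathbf w-\mathbf w_u\|$.

Averaging $G(y_i\tilde{\boldsymbol\phi}_i)$ over all training nodes instead of the remaining ones changes the average by at most $2Rm/n$. Subtracting Eq. 5 from $\nabla F^u(\mathbf w)$ thus yields
$$
\mathbb E\|\mathbf w_p-\mathbf w_u\|\le\frac1\lambda\Big(\frac{2Rm}{n}+\Gamma\max_i\mathbb E\|\tilde{\boldsymbol\phi}_i-\boldsymbol\phi_i\|\Big).\tag{7}
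$$

**Proof of Proposition 1.** Use the unit scaling, and let $\Lambda=2+a+(1+4a)e^{4\rho^2}$. Integrating Eq. 3 along straight segments and using Eq. 2 gives
$$
\|T_i(\tilde{\mathbf s})-T_i(\mathbf s)\|\le(1+a)\|\tilde{\mathbf s}_i-\mathbf s_i\|+\frac{(1+4a)e^{4\rho^2}}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\|\tilde{\mathbf s}_j-\mathbf s_j\|.\tag{8}
$$
With Eq. 4, the numbers $e_\ell=\max_i\mathbb E\|\tilde{\mathbf s}_i^{(\ell)}-\mathbf s_i^{(\ell)}\|$ satisfy $e_0=0$ and $e_{\ell+1}\le\Lambda e_\ell+2e^{4\rho^2}m/n$. Hence $\sum_{\ell\le L}e_\ell=O(\Lambda^Lm/n)$, and Eq. 7 completes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1 The graphs

Let $0<\beta\le1/(2r)$ be a small constant chosen below. Let $N$ be large and put $k=2\lfloor\beta N/2\rfloor$. For a set $A\subset\{1,\dots,k\}$ of size $k/2$, the graph $\mathcal G_A$ consists of:

- one unlabeled *hub*;
- two cliques of $N$ training nodes each, labeled $+1$ and $-1$ respectively, with every member adjacent to the hub;
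- for each $j\le k$ and each sign, a *tail*, which is a path $u_1,\dots,u_{r+1}$. Its end $u_{r+1}$ is a training node labeled with that sign, called a *probe*. Its other nodes are unlabeled.

Both tails of index $j$ are *attached*, by an edge from $u_1$ to the hub, exactly when $j\in A$. Training nodes have feature $B_xy_i$, and all other nodes have feature $0$. There are $n=2N+2k$ training nodes and at most $2n$ nodes. We draw $A$ uniformly at random.

Every state has the form $s\cdot(B_x,1)$ with $s\in[-1,1]$, and we identify it with $s$. This is the unit scaling, with $a=2\rho^2>1$. Eq. 1 becomes
$$
s_i\leftarrow s_i+\gamma\,\frac{\sum_{j\in\mathcal N_i}f(s_j-s_i)}{\sum_{j\in\mathcal N_i}e^{-\rho^2(s_j-s_i)^2}},\qquad f(u)=ue^{-\rho^2u^2}.\tag{9}
$$
The function $f$ is odd and $1$-Lipschitz, and $f'(1)=(1-a)e^{-\rho^2}<0$.

We index layers by $t\le L\le\sqrt n$ and write $x_t$ for the state of the hub. Terms $o(1)$ refer to $N\to\infty$ with all constants fixed.

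### B.2 Response of the tails and cliques

The states of an attached tail are determined by its initial state and the sequence $(x_t)$. Let $\boldsymbol\tau_t^\pm\in\mathbb R^{r+1}$ be the state of an intact attached tail of sign $\pm$. Each update of a tail node is a convex combination that gives every neighbor weight at least $\gamma e^{-4\rho^2}/3$. Put $\pi=(\gamma e^{-4\rho^2}/3)^{r+1}$ and $\eta_0=1/(4\sqrt a)$.

**Lemma 1.**

*(i) Suppose $x_{t'}$ lies in an interval $I\subset[-1,1]$ for $t_0\le t'\le t$. Then at time $t$ all states of attached tails are within $2(1-\pi)^{\lfloor(t-t_0)/(r+1)\rfloor}$ of $I$.*

*(ii) There is a constant $C_1$, independent of $\beta$, such that if $|x_{t'}|\le\bar x\le\eta_0$ for all $t'\le t$, then $\|\boldsymbol\tau_t^++\boldsymbol\tau_t^-\|_\infty\le C_1\bar x$.*

*Proof.* (i) Unroll $r+1$ updates. A tail state is then a convex combination of tail states $r+1$ layers earlier and of hub states in between. The hub states receive total weight at least $\pi$. Distance to $I$ is a convex function, so its maximum over the tail shrinks by a factor $1-\pi$.

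(ii) By symmetry, $-\boldsymbol\tau^-$ is a positive tail driven by $(-x_t)$. We compare it with $\boldsymbol\tau^+$, which has the same initial state. Let $e_t=\max\{\|\boldsymbol\tau_t^++\boldsymbol\tau_t^-\|_\infty,2\bar x\}$. Then $e_0=2\bar x$, and $e_{t+1}\le\Lambda e_t$ by Eq. 8.

By (i), after a constant number $T_0$ of layers, both tails and both drivers lie in $[-2\eta_0,2\eta_0]$. On this box $a|\xi_jv_j|\le1$, so the coefficients in Eq. 3 are nonnegative. They also sum to one. The update is therefore $1$-Lipschitz in the maximum norm there, and $e_{t+1}\le e_t$ for $t\ge T_0$. Take $C_1=2\Lambda^{T_0}$. ∎

When no clique member is deleted, all members of a clique share a state $\alpha_t^\pm$. It obeys
$$\alpha_{t+1}^\pm=\alpha_t^\pm+\frac{\psi(x_t-\alpha_t^\pm)}N,\qquad\psi(u)=\frac{\gamma f(u)}{1+e^{-\rho^2u^2}/N}.$$
The function $\psi$ is odd, and $|\psi|,|\psi'|\le2$ on $[-2,2]$. In particular,
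$$|\alpha_{t+1}^++\alpha_{t+1}^-|\le(1+2/N)|\alpha_t^++\alpha_t^-|+4|x_t|/N.$$
Since $t\le\sqrt n$, we obtain
$$\alpha_t^\pm=\pm1+o(1),\qquad|\alpha_t^++\alpha_t^-|\le o(1)\cdot\max_{t'\le t}|x_{t'}|.\tag{10}$$

### B.3 One deletion tips the hub

Let $x_\star\in(0,1)$ solve $x_\star=\tanh(ax_\star)$. Let $\mathbf J=L^{-1/2}((B_x,1),\dots,(B_x,1))$, which has norm $R$.

**Lemma 2.** *Let $0<\varepsilon<\min\{x_\star/2,1-x_\star\}$. For every sufficiently small $\beta$ there is a constant $C$ such that the following holds for large $N$ and $C\log n\le L\le\sqrt n$. If an attached negative probe is deleted, then every other attached probe satisfies $\|\tilde{\boldsymbol\phi}_i-x_\star\mathbf J\|\le3R\varepsilon$.*

*Proof.* Choose $0<\eta<\min\{\eta_0,x_\star/2\}$ and $\kappa>0$ such that $f'\le-\kappa$ on $[1-2\eta,1+2\eta]$.

*Step 1: the hub leaves zero.* Suppose that $0=x_0\le\dots\le x_t\le\eta$, and write $x=x_t$. Let $\tau^\pm$ be the state of $u_1$ in an intact attached tail. Let $\zeta$ be the state of $u_1$ in the tail that lost its probe. The numerator of Eq. 9 at the hub is
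$$
N\big[f(\alpha^+-x)+f(\alpha^--x)\big]+\Big(\frac k2-1\Big)\big[f(\tau^+-x)+f(\tau^--x)\big]+f(\tau^+-x)+f(\zeta-x).
$$
We bound its parts in turn.

- By Eq. 10, the first bracket is at least $f(\alpha^+-x)-f(\alpha^++x)-o(1)x\ge(2\kappa-o(1))x$.
- By Lemma 1(ii), the second bracket is at least $-|\tau^++\tau^--2x|\ge-(C_1+2)x$.
- The shortened tail starts at zero, so $0\le\zeta\le x$. The last two terms therefore sum to at least $f(\tau^+)-2x$.

Take $\beta\le\kappa/(C_1+2)$. For large $N$ the numerator is at least $\kappa Nx+f(\tau^+)$. All states of a positive tail are nonnegative, so $f(\tau^+)\ge0$. The denominator is at most $4N$, and hence
$$x_{t+1}\ge\Big(1+\frac{\gamma\kappa}4\Big)x_t+\frac{\gamma f(\tau^+)}{4N}.$$

By induction, $x_t$ is nondecreasing until it exceeds $\eta$. If it has not done so by time $r$, then at that time the label of a positive probe has reached $u_1$, giving $\tau^+\ge\pi$. Thus $x_{r+1}\ge\gamma\pi e^{-\rho^2}/(4N)$. In either case $x_{t_1}>\eta$ for some $t_1=O(\log N)$.

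*Step 2: the hub settles near $x_\star$.* Seen from $x$, the kernel-weighted mean of $N$ points at $+1$ and $N$ points at $-1$ is $\tanh(ax)$. The other $k+1$ members of the hub's neighborhood have total weight at most $e^{4\rho^2}(k+1)/(2N)$. Together with Eq. 10, this gives
$$|x_{t+1}-\Psi(x_t)|\le e^{4\rho^2}\beta+o(1),\qquad\Psi(x)=(1-\gamma)x+\gamma\tanh(ax).$$

Choose $\delta_0>0$ such that $\Psi(x)-x\ge2\delta_0$ on $[\eta,x_\star-\varepsilon]$ and $\Psi(x)-x\le-2\delta_0$ on $[x_\star+\varepsilon,1]$. Take $\beta\le e^{-4\rho^2}\delta_0/2$, so that the error above is at most $\delta_0$ for large $N$.

Let $I=[x_\star-\varepsilon,x_\star+\varepsilon]$. From any point of $[\eta,1]\setminus I$, the hub moves at least $\delta_0$ in the direction of $I$. Since $\Psi$ is increasing, the hub can neither jump over $I$ nor leave it. It therefore lies in $I$ from time $t_1+\lceil1/\delta_0\rceil$ onward.

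By Lemma 1(i), all attached tail states are within $2\varepsilon$ of $x_\star$ from some time $t_2=O(\log N)$ onward. Choose $C$ so that $t_2\le\varepsilon^2L$. Then
$$\|\tilde{\boldsymbol\phi}_i-x_\star\mathbf J\|^2\le R^2(4t_2/L+4\varepsilon^2)\le8R^2\varepsilon^2. \qquad ∎$$

### B.4 Two separated retraining targets

All the graphs $\mathcal G_A$ are isomorphic by maps that preserve features and labels, so $\mathbf w$ does not depend on $A$. Exchanging the two signs negates all states and labels, and hence preserves the vectors $y_i\boldsymbol\phi_i$. Deleting a probe therefore leads to one of only two retrained models: $\mathbf w^1$ if the probe is attached, and $\mathbf w^0$ if it is not. Neither depends on $A$ or on the probe.

Deleting a detached probe changes no other training representation. Eq. 6 gives $\|\mathbf w^0-\mathbf w\|=O(1/n)$.

To bound $\|\mathbf w^1-\mathbf w\|$, first consider the graph before deletion. By symmetry $x_t=0$ for all $t$. Consequently $y_i\boldsymbol\phi_i^\top\mathbf J\ge0$ for every training node. Clique members, which form at least half of the training set, have $y_i\boldsymbol\phi_i=\mathbf J+o(1)$. Eq. 5 then gives, for large $N$,
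$$\mathbf w^\top\mathbf J\ge c_1:=\frac{R^2}{4\lambda(1+e^{R^2/\lambda})}.$$
It follows that
$$\|G(x_\star\mathbf J)+G(-x_\star\mathbf J)\|=x_\star R\tanh(x_\star\mathbf w^\top\mathbf J/2)\ge c_2:=x_\star R\tanh(x_\star c_1/2).$$
The constant $c_2$ does not depend on $\beta$. We now fix an admissible $\varepsilon\le c_2/(12\Gamma R)$, and then fix $\beta$ and $C$ by Lemma 2.

Delete an attached negative probe, and compare $\nabla F^u(\mathbf w)$ with Eq. 5 term by term.

- The terms of clique members change by $o(1)$, and those of detached probes do not change.
- Removing one term and renormalizing contributes $O(1/n)$.
- Before deletion, attached probes have $\boldsymbol\phi_i=o(1)$. This follows from Lemma 1(i) with $I=\{0\}$, since $L\to\infty$.
- After deletion, each of the $k/2-1$ intact attached pairs contributes $G(x_\star\mathbf J)+G(-x_\star\mathbf J)$ to the sum, up to an error of norm at most $6\Gamma R\varepsilon\le c_2/2$.

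Hence $\|\nabla F^u(\mathbf w)\|\ge kc_2/(4n)-o(1)$. The ratio $k/n$ tends to a positive constant. By Eq. 6, there is a constant $\Delta>0$ with $\|\mathbf w^1-\mathbf w^0\|\ge\Delta$ for all large $N$.

### B.5 The memory bound

The subgraph within distance $r$ of a probe is exactly its tail. When a given probe is deleted, the stored bits are therefore the only input of the method that depends on $A$.

Fix a sign. For each $j$, run the method on the probe of that sign and index $j$. Guess that $j\in A$ if the output is closer to $\mathbf w^1$ than to $\mathbf w^0$. A wrong guess implies $\|\hat{\mathbf w}-\mathbf w_u\|\ge\Delta/2$. Let $\bar e$ be the probability of a wrong guess, averaged over $j$.

Consider the entropy of $A$ given the stored bits and the method's randomness. It is at least $\log_2\binom{k}{k/2}-S$. By subadditivity, Fano's inequality and concavity of the binary entropy $h_2$, it is at most $k\,h_2(\bar e)$. Thus
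$$k\,h_2(\bar e)\ge k-\log_2(k+1)-S.$$
If $S\le k/4$ and $k$ is large, then $h_2(\bar e)\ge1/2$, so $\bar e\ge1/10$. This holds for both signs. A random training node is a probe with probability $2k/n$, and so $\mathbb E\|\hat{\mathbf w}-\mathbf w_u\|\ge k\Delta/(10n)$. Since $k=\Theta(n)$, the theorem follows. ∎

## Appendix C. Proof of Proposition 2

We use the hyperbolic scaling and the notation of Eq. 3. Put
$$\omega(\mathbf s)=1-\|\mathbf s\|^2,\qquad\varepsilon=1-a,\qquad\mathbf s'=T_i(\mathbf s)=\mathbf s_i+\gamma\mathbf b,\qquad W=\sum_jp_j\|\mathbf v_j\|^2=V+\|\mathbf b\|^2 .$$
On $\mathcal B$ we have $\varepsilon\le\omega\le1$. We abbreviate $\omega_j=\omega(\mathbf s_j)$.

Consider a smooth path of states in $\mathcal B$, with hyperbolic speeds $u_j=\|\dot{\mathbf s}_j\|/\omega_j$. At a given point of the path, let $\mathbf e$ be a unit vector with $\mathbf e^\top\dot{\mathbf s}'=\|\dot{\mathbf s}'\|$. Define
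$$t_j=\mathbf e^\top\boldsymbol\xi_j,\qquad g_j=\|\mathbf e-at_j\mathbf v_j\|,\qquad\nu=\sum_jp_j|t_j|\,\|\boldsymbol\xi_j\|\le V .$$
Eq. 3 gives
$$\|\dot{\mathbf s}'\|\le(1-\gamma+\gamma a\nu)\,\omega_iu_i+\gamma\sum_jp_jg_j\omega_ju_j.\tag{11}$$

We first show that the coefficients in Eq. 11 sum to at most $\omega(\mathbf s')$, with slack proportional to $W$. We then use this slack to replace them by uniform weights.

### C.1 The sum of the coefficients

We claim that for each $j$,
$$\omega_j(g_j-1)+a\,\omega_i|t_j|\,\|\boldsymbol\xi_j\|\le a\Big(\|\boldsymbol\xi_j\|^2+\frac14\|\mathbf b\|^2\Big).\tag{12}$$
Hold all vectors fixed and let $a$ vary in $[0,1]$. The left side is convex in $a$ and vanishes at $a=0$. It therefore suffices to prove Eq. 12 at $a=1$.

Write $t=t_j$. We use the three relations
$$g\le\frac{1+g^2}2,\qquad\mathbf e^\top\mathbf v_j=t+\mathbf e^\top\mathbf b,\qquad\frac12\|\mathbf v_j\|^2\le\|\mathbf s_j\|^2+\|\mathbf s_i\|^2 .$$
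They give
$$g_j-1\le-t\,\mathbf e^\top\mathbf v_j+\frac12t^2\|\mathbf v_j\|^2\le-t\,\mathbf e^\top\mathbf b-t^2\big(\omega_j-\|\mathbf s_i\|^2\big).$$
Multiplying by $\omega_j\in[0,1]$ and completing the square,
$$\omega_j(g_j-1)\le-(\omega_jt)\,\mathbf e^\top\mathbf b-(\omega_jt)^2+\|\mathbf s_i\|^2t^2\le\frac14\|\mathbf b\|^2+\|\mathbf s_i\|^2\|\boldsymbol\xi_j\|^2 .$$
Adding $\omega_i|t|\,\|\boldsymbol\xi_j\|\le(1-\|\mathbf s_i\|^2)\|\boldsymbol\xi_j\|^2$ proves Eq. 12.

Since $\omega$ is quadratic, we also have the identity
$$\omega(\mathbf s')=(1-\gamma)\omega_i+\gamma\sum_jp_j\omega_j+\gamma\big(V+(1-\gamma)\|\mathbf b\|^2\big).$$
Average Eq. 12 with weights $p_j$, and use this identity together with $1-\gamma\ge1/4$. The result is
$$
(1-\gamma+\gamma a\nu)\omega_i+\gamma\sum_jp_jg_j\omega_j\le\omega(\mathbf s')-\gamma\varepsilon\Big(V+\frac14\|\mathbf b\|^2\Big)\le\omega(\mathbf s')-\frac{\gamma\varepsilon W}4.\tag{13}
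$$

### C.2 Passing to uniform weights

Add an extra index $0$, with $u_0=u_i$. Let $P$ be the probability distribution with mass $1-\gamma$ on $0$ and mass $\gamma/|\mathcal N_i|$ on each $j\in\mathcal N_i$. Define
$$\theta_0=\frac{\omega_i}{\omega(\mathbf s')}\Big(1+\frac{\gamma a\nu}{1-\gamma}\Big),\qquad\theta_j=\frac{|\mathcal N_i|\,p_jg_j\omega_j}{\omega(\mathbf s')}.$$
Eqs. 11 and 13 imply
$$\frac{\|\dot{\mathbf s}'\|}{\omega(\mathbf s')}\le\mathbb E_P[\theta u],\qquad\mathbb E_P\theta\le1-\frac{\gamma\varepsilon W}4.\tag{14}$$

Next we bound $\mathbb E_P(\theta-1)^2$. For the index $0$, we have $|\omega_i-\omega(\mathbf s')|\le2\gamma\sqrt W$ and $\nu\le V\le\sqrt W$. Hence $|\theta_0-1|\le6\gamma\sqrt W/\varepsilon$.

For $j\in\mathcal N_i$, let $k_j=e^{-a\|\mathbf v_j\|^2/2}\in[e^{-2},1]$. Then $|\mathcal N_i|p_j=k_j/\bar k$, where $\bar k$ is the uniform mean of the $k_j$. By Eq. 2, the uniform mean of $\|\mathbf v_j\|^2$ is at most $e^2W$. Since $1-k_j\le\|\mathbf v_j\|$, it follows that $1-\bar k\le e\sqrt W$. Therefore
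$$\big||\mathcal N_i|p_j-1\big|\le e^2\big(\|\mathbf v_j\|+e\sqrt W\big),\qquad|g_j-1|\le2\|\mathbf v_j\|,\qquad|\omega_j-\omega(\mathbf s')|\le2\big(\|\mathbf v_j\|+\sqrt W\big).$$
As $g_j\le5$ and $\omega_j\le1$, these bounds give $|\theta_j-1|=O\big((\|\mathbf v_j\|+\sqrt W)/\varepsilon\big)$ with an absolute constant. Thus, for an absolute constant $C_2\ge1$,
$$\mathbb E_P(\theta-1)^2\le C_2\gamma W/\varepsilon^2.$$

Let $\eta=\varepsilon^3/(4C_2)$. Bernoulli's inequality $\theta^\eta\le1+\eta(\theta-1)$ gives
$$\theta^{1+\eta}\le\theta+\eta(\theta-1)+\eta(\theta-1)^2 .$$
Taking expectations and using Eq. 14,
$$\mathbb E_P\theta^{1+\eta}\le1-\frac{\gamma\varepsilon W}4+\frac{\eta C_2\gamma W}{\varepsilon^2}=1 .$$
Hölder's inequality with the conjugate exponent $q=1+1/\eta$ now yields
$$\frac{\|\dot{\mathbf s}'\|}{\omega(\mathbf s')}\le\big(\mathbb E_Pu^q\big)^{1/q}.\tag{15}$$

Finally, join each $\mathbf s_j$ to $\tilde{\mathbf s}_j$ by a constant-speed geodesic parametrized on $[0,1]$. The set $\mathcal B$ is a ball in the Poincaré metric, so it is geodesically convex and these paths stay inside it. Their speeds are $u_j=\operatorname{dist}(\mathbf s_j,\tilde{\mathbf s}_j)$. Integrating Eq. 15 bounds the length of a path from $T_i(\mathbf s)$ to $T_i(\tilde{\mathbf s})$, which proves the proposition. ∎

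## Appendix D. Proof of Theorem 2

### D.1 Part (a)

Use the hyperbolic scaling. Let $\varepsilon=1-a\ge(1-2\rho^2)/2$, and take $q$ from Proposition 2. On $\mathcal B$,
$$\|\mathbf s-\tilde{\mathbf s}\|\le\operatorname{dist}(\mathbf s,\tilde{\mathbf s})\le\|\mathbf s-\tilde{\mathbf s}\|/\varepsilon\le U:=2/\varepsilon .$$
Let $D_i^{(\ell)}=\operatorname{dist}(\mathbf s_i^{(\ell)},\tilde{\mathbf s}_i^{(\ell)})$. By Eq. 4, replacing $T_i$ by $\tilde T_i$ moves a state by at most $e^2U\chi_i$ in this distance. The map $x\mapsto x^q$ is $qU^{q-1}$-Lipschitz on $[0,U]$. Proposition 2 therefore gives
$$
\big(D_i^{(\ell+1)}\big)^q\le(1-\gamma)\big(D_i^{(\ell)}\big)^q+\frac\gamma{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\big(D_j^{(\ell)}\big)^q+e^2qU^q\chi_i .
$$
The averaging weights do not depend on $\mathcal V_{\rm delete}$. Taking expectations and inducting on $\ell$, we get
$$\max_i\mathbb E\big(D_i^{(\ell)}\big)^q\le e^2qU^q\,\ell m/n .$$
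Since $q\ge2$, Jensen's inequality gives
$$\mathbb E\|\tilde{\boldsymbol\phi}_i-\boldsymbol\phi_i\|\le O(1)\cdot\max_{\ell\le L}\Big(\mathbb E\big(D_i^{(\ell)}\big)^2\Big)^{1/2}=O\big((Lm/n)^{1/q}\big).$$
Eq. 7 completes the proof. ∎

### D.2 Part (b)

Use the unit scaling, and let $\boldsymbol\delta_j=\tilde{\mathbf s}_j-\mathbf s_j$. Fix a node $i$ and a layer. Let $\langle\cdot\rangle$ denote averaging over $j\in\mathcal N_i$ with the weights $p_j$ *before* deletion. Write $\operatorname{sd}(X)=\langle\|X-\langle X\rangle\|^2\rangle^{1/2}$, and put
$$\tau=\operatorname{sd}(\boldsymbol\delta),\qquad M=\langle\|\boldsymbol\delta\|^2\rangle^{1/2}+\|\boldsymbol\delta_i\|,\qquad Q=4\tau+M\sqrt V,\qquad\kappa=\rho^2e^{8\rho^2}.$$

Let $\tilde{\boldsymbol\mu}$ be the kernel-weighted mean of the states $\tilde{\mathbf s}_j$ over the full neighborhood $\mathcal N_i$. Its weights are proportional to $p_je^{\varphi_j}$, where
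$$\varphi_j=-\rho^2\big(\|\tilde{\mathbf s}_j-\tilde{\mathbf s}_i\|^2-\|\mathbf s_j-\mathbf s_i\|^2\big)=-\rho^2\mathbf A_j^\top\mathbf B_j,$$
with $\mathbf A_j=\boldsymbol\delta_j-\boldsymbol\delta_i$ and $\mathbf B_j=\tilde{\mathbf s}_j-\tilde{\mathbf s}_i+\mathbf s_j-\mathbf s_i$. Note that $|\varphi_j|\le4\rho^2$.

We have $\|\mathbf B_j\|\le4$, $\operatorname{sd}(\mathbf A)=\tau$, $\operatorname{sd}(\mathbf B)\le2\sqrt V+\tau$ and $\|\langle\mathbf A\rangle\|\le\min\{4,M\}$. Comparing $\mathbf A_j^\top\mathbf B_j$ with the constant $\langle\mathbf A\rangle^\top\langle\mathbf B\rangle$ gives
$$\operatorname{sd}(\varphi)\le\rho^2\big(4\tau+\|\langle\mathbf A\rangle\|(2\sqrt V+\tau)\big)\le2\rho^2Q .$$

Now $\tilde{\boldsymbol\mu}-\boldsymbol\mu=\langle\boldsymbol\delta\rangle+\mathbf E$, where $\mathbf E=\operatorname{Cov}(e^\varphi,\tilde{\mathbf s})/\langle e^\varphi\rangle$. By Cauchy–Schwarz,
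$$\|\mathbf E\|\le e^{8\rho^2}\operatorname{sd}(\varphi)\operatorname{sd}(\tilde{\mathbf s})\le2\kappa Q\min\{1,\sqrt V+\tau\}.$$
Since $\|\langle\boldsymbol\delta\rangle\|\le\min\{2,M\}$, we also have $\|\langle\boldsymbol\delta\rangle\|\,\|\mathbf E\|\le2\kappa Q^2$. Hence
$$\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|^2\le\langle\|\boldsymbol\delta\|^2\rangle-\tau^2+4\kappa(1+\kappa)Q^2 .$$
For $\rho^2\le1/150$ we have $4\kappa(1+\kappa)\le1/32$. Using $Q^2\le32\tau^2+2M^2V$, we conclude that
$$\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|^2\le\langle\|\boldsymbol\delta\|^2\rangle+\frac V8\big(\langle\|\boldsymbol\delta\|^2\rangle+\|\boldsymbol\delta_i\|^2\big).\tag{16}$$

Let $K=8e^{4\rho^2}m/n$. We prove by induction on $\ell$ that, for all $i$,
$$\mathbb E\|\boldsymbol\delta_i^{(\ell)}\|^2\le K\ell\,\big(2-\|\mathbf s_i^{(\ell)}\|^2\big).$$
The case $\ell=0$ is trivial. The quantities $p_j$ and $V$ do not depend on $\mathcal V_{\rm delete}$, and $\langle\|\mathbf s\|^2\rangle=\|\boldsymbol\mu\|^2+V$. Eq. 16 and the induction hypothesis thus give
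$$\mathbb E\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|^2\le K\ell\big(2-\|\boldsymbol\mu\|^2-V\big)+\frac{K\ell V}2\le K\ell\big(2-\|\boldsymbol\mu\|^2\big).$$
By convexity of the squared norm, applied first to the perturbations and then to the states,
$$\mathbb E\|T_i(\tilde{\mathbf s}^{(\ell)})-T_i(\mathbf s^{(\ell)})\|^2\le K\ell\big(2-\|\mathbf s_i^{(\ell+1)}\|^2\big).$$
All differences of states have norm at most $2$. By Eq. 4, replacing $T_i(\tilde{\mathbf s}^{(\ell)})$ with $\tilde T_i(\tilde{\mathbf s}^{(\ell)})$ therefore adds at most $K\le K(2-\|\mathbf s_i^{(\ell+1)}\|^2)$ to the left side. This closes the induction.

It follows that $\mathbb E\|\tilde{\boldsymbol\phi}_i-\boldsymbol\phi_i\|=O(\sqrt{Lm/n})$, and Eq. 7 completes the proof. ∎
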